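\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\enspace}

\title{Exact Switch Counts and Duration Thresholds\\ for Minimum-Fuel In-Plane HCW Maneuvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed-time in-plane Hill--Clohessy--Wiltshire transfers with separate radial and along-track thrust bounds and equal fuel weights on the two axes, we determine the worst-case number of switches of a minimum-fuel control at every duration. If the transfer lasts more than $j$ and at most $j+1$ orbits, this number is $8j+6$, $8j+8$, or $8j+10$, and the two steps occur at explicit durations. Every reachable target, including singular and boundary targets, has an optimum within this count, and an open set of targets needs the full count. The result sharpens the one-orbit bound of ten switches due to Inci and Boyacioglu and removes its restriction on the horizon. Within one orbit, we also find the exact duration threshold for each of the 11 pairs of radial and along-track counts for which they gave a necessary bound.
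\end{abstract}

\section{Introduction}

Rendezvous, inspection, and formation keeping near a circular orbit are commonly planned with the Hill--Clohessy--Wiltshire (HCW) equations~\cite{cw}. When thrust is bounded and propellant is minimized, a maneuver can be flown as a sequence of full burns and coasts. The number of switches in this sequence fixes the number of valve operations and the dimension of a switching-time optimization such as that of Gazzino et al.~\cite{gazzino}. A planner would like to know this number before the target is given. With weak thrusters, it is needed for transfers that last several revolutions.

General switching bounds for linear minimum-fuel problems go back to H\'ajek~\cite{hajek}. Nagahara, Quevedo, and Ne\v si\'c~\cite[Prop.~9]{nagahara} state a bound that is linear in the horizon for systems with a nonsingular state matrix, which the HCW system does not have. Dalin, Ovseevich, and Margaliot~\cite{dalin} study the asymptotic switching rate in single-input time-optimal control. For HCW motion with one steerable thruster, Carter~\cite{carter} and Pontani and Conway~\cite{pontani} analyze the sequence of thrust arcs.

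The closest work is that of Inci and Boyacioglu~\cite{ib}, who treat separate bounds on the two in-plane axes. They prove that a target reachable in at most one period $T$ has an optimum with $n_x\le4$ radial and $n_y\le6$ along-track switches, and they credit the along-track crossing bound to van der Ha~\cite{vdh}. They compute a ten-switch example at $0.9T$. They also observe that the shared costate restricts the pair $(n_x,n_y)$. Among regular optima, 23 pairs occur at arbitrarily short durations, $(3,6)$ never occurs, and the other 11 pairs obey necessary lower bounds on the duration.

That analysis does not cover longer transfers. Nor does it give the worst-case count as a function of the duration, or decide when each of the 11 pairs occurs. We settle these questions.

Let $\omega=2\pi/T$, let $t_f$ be the duration, and write throughout
\begin{equation}\label{eq:j}
h=\omega t_f,\qquad 2\pi j<h\le2\pi(j+1),\qquad j\in\{0,1,2,\dots\}.
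\end{equation}
For $j\ge1$, let $\xi_j<\eta_j$ be the unique solutions in $(2\pi j,2\pi j+\pi)$ of
\begin{equation}\label{eq:steps}
\tan\frac{\xi_j}{2}=\frac{3\xi_j}{7},\qquad \tan\frac{\eta_j}{2}=\frac{\eta_j}{2}.
\end{equation}
Let $\xi_0=\arccos(3/4)\approx0.7227$, and let $\eta_0\approx2.2107$ be the unique solution in $(0,2\pi)$ of $3(\eta_0-\sin\eta_0)=\sqrt7\,(1-\cos\eta_0)$. Define
\begin{equation}\label{eq:N}
N(h)=\begin{cases}8j+6,&h\le\xi_j,\\ 8j+8,&\xi_j<h\le\eta_j,\\ 8j+10,&\eta_j<h,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:Nxy}
N_x(h)=4j+4,\qquad
N_y(h)=\begin{cases}4j+4,&j\ge1\text{ and }h\le\eta_j,\\ 4j+6,&\text{otherwise.}\end{cases}
\end{equation}
We prove two results.
\begin{enumerate}
\item \textbf{Exact worst-case counts at every duration.} Each reachable target has a minimum-fuel control with at most $N(h)$ switches, of which at most $N_x(h)$ are radial and at most $N_y(h)$ are along-track. Each of the three bounds is needed on an open set of targets (Theorem~\ref{thm:main}). The worst case is thus six switches up to about $0.115T$, eight up to about $0.352T$, and ten up to $T$. It jumps to fourteen as soon as $t_f>T$.
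\item \textbf{Exact thresholds for the 11 restricted pairs.} For $t_f\le T$, each of these pairs occurs in a regular optimum if and only if the duration exceeds the threshold in Table~\ref{tab:pairs} (Proposition~\ref{prop:pairs}). The necessary bounds of~\cite{ib} are sharp for four pairs and are raised for the other seven. For $(1,6)$, the threshold is about $0.978T$, compared with the earlier bound $0.159T$.
\end{enumerate}

From~\cite{ib} we take the idea of playing the two switching functions against each other, the construction of targets from costates, and the treatment of singular arcs by moment selection, which rests on Krein and Nudel'man~\cite{kn}. The lengths $2\pi j$ and $\eta_j$, $j\ge1$, are the classical buckling lengths of a clamped column~\cite{tg}, and zeros in the underlying space $\operatorname{span}\{1,\theta,\sin\theta,\cos\theta\}$ are also studied in approximation theory~\cite{cmp}. We claim no novelty for the single-level counts in Lemma~\ref{lem:level}. The new content is the sharp joint count for four coupled levels.

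We consider only the linear model about a circular orbit, with no path constraints and with the same fuel weight on both axes. The two thrust bounds are arbitrary positive numbers.

\section{Problem Formulation}

\subsection{Dynamics and Fuel Objective}

The radial and along-track displacements satisfy
\begin{equation}\label{eq:hcw}
\ddot x-2\omega\dot y-3\omega^2x=u_x,\qquad \ddot y+2\omega\dot x=u_y,\qquad |u_x|\le U_x,\quad |u_y|\le U_y.
\end{equation}
We write this system as $\dot{\mathbf x}=A\mathbf x+B\mathbf u$ with $\mathbf x=(x,y,\dot x,\dot y)^\top$. Given $\mathbf x_0$, a target $\mathbf x_f$, and $t_f>0$, we minimize
\begin{equation}\label{eq:problem}
J(\mathbf u)=\int_0^{t_f}\bigl(|u_x|+|u_y|\bigr)dt
\quad\text{subject to}\quad
\mathbf k(\mathbf u):=\int_0^{t_f}e^{A(t_f-t)}B\mathbf u\,dt=\mathbf x_f-e^{At_f}\mathbf x_0
\end{equation}
over measurable controls within the bounds. The target is \emph{reachable} if the constraint can be met. A minimizer then exists by weak-$*$ compactness and lower semicontinuity of $J$.

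Controls that agree almost everywhere are identified. The count $n_i$ is the number of jumps of $u_i$ in $(0,t_f)$, with $n_i=\infty$ if $u_i$ is not a step function. The total is $m=n_x+n_y$. A control is \emph{bang/off} if each $u_i$ takes values in $\{0,\pm U_i\}$.

\subsection{Pontryagin Conditions and Uniqueness}\label{sec:pmp}

For every minimizer, the Pontryagin minimum principle (PMP)~\cite{lm} gives $\lambda_0\in\{0,1\}$ and a solution of $\dot{\boldsymbol\lambda}=-A^\top\boldsymbol\lambda$, not both zero, such that
\begin{equation}\label{eq:pmp}
u_i(t)\ \text{ minimizes }\ \lambda_0|u|+\lambda_i(t)u\ \text{ over } |u|\le U_i
\end{equation}
almost everywhere, where $(\lambda_x,\lambda_y)^\top=B^\top\boldsymbol\lambda$. The multipliers define a supporting hyperplane of the convex set $\{(\mathbf k(\mathbf u),\tau):\tau\ge J(\mathbf u)\}$, so the same principle holds for any finite family of linear moment constraints. In the phase $\theta=\omega t$, the switching functions are
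\begin{equation}\label{eq:costate}
\lambda_x=a\sin\theta+b\cos\theta-2d,\qquad
\lambda_y=2a\cos\theta-2b\sin\theta+3d\theta+e,
\end{equation}
and the map $\boldsymbol\lambda(0)\mapsto(a,b,d,e)$ is a linear bijection~\cite[Eqs.~(16)--(17)]{ib}. In particular, $\mathbf k$ depends on $u_x$ only through its moments against $1,\sin\theta,\cos\theta$, and on $u_y$ only through its moments against $1,\theta,\sin\theta,\cos\theta$.

A control is \emph{regular} if it satisfies~\eqref{eq:pmp} with $\lambda_0=1$ and neither switching function is identically $1$ or $-1$. It is then bang/off, and $u_i$ jumps exactly where $\lambda_i$ crosses $\pm1$. A \emph{crossing} always means a sign change, so a tangency is not counted.

\begin{proposition}[{\cite[Props.~1 and~5]{ib}}]\label{prop:unique}
A regular control is the only minimum-fuel control for the target that it reaches.
\end{proposition}
\begin{proof}
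The integral $\int\boldsymbol\lambda^\top B\mathbf u\,dt=\boldsymbol\lambda(t_f)^\top\mathbf k(\mathbf u)$ has the same value for all controls that reach this target. The regular control minimizes the integrand of $J+\int\boldsymbol\lambda^\top B\mathbf u\,dt$, and the pointwise minimizer is unique at all but finitely many times.
\end{proof}

\section{Switching Counts of Regular Optima}

We first reduce the counts to level crossings of two fixed curves. Proposition~\ref{prop:pairs} then treats the restricted pairs within one orbit. Propositions~\ref{prop:upper} and~\ref{prop:lower} give the matching bounds for all durations.

If $a=b=0$, a regular control has $n_x=0$ and $n_y\le2$, and this case affects none of the claims below. Otherwise we shift the phase. If necessary, we also replace $\boldsymbol\lambda$ by $-\boldsymbol\lambda$ and shift by a further $\pi$. These operations preserve the counts and turn~\eqref{eq:costate} into
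\begin{equation}\label{eq:normal}
\eps\lambda_x=\cos\theta-c,\qquad \eps\lambda_y=v_-+v_+-2g(\theta),\qquad g(\theta)=\sin\theta-q\theta,
\end{equation}
where
\[
c=\tfrac43q\ge0,\qquad v_+-v_-=\eps>0.
\]
The transfer occupies an open interval $I$ of length $h$. The count $n_x$ is the number of times that $\cos\theta$ crosses the \emph{radial levels} $c\pm\eps$ in $I$. The count $n_y$ is the number of times that $g$ crosses the \emph{along-track levels} $v_\pm$ in $I$. By Proposition~\ref{prop:unique}, every choice of $q,\eps,v_-$, and $I$ comes from a regular optimum. Translation by $2\pi$ and the reflection $\theta\mapsto-\theta$ preserve this description, with new levels $v_\pm$.

If $q\ge1$, then $g$ is strictly decreasing. For $0\le q<1$, put
\[
\alpha=\arccos q\in(0,\pi/2],\qquad G=g(\alpha)=\sin\alpha-\alpha\cos\alpha\in(0,1].
\]
On the $k$th \emph{rising piece} $(2\pi k-\alpha,2\pi k+\alpha)$, the function $g$ increases from $-G-2\pi kq$ to $G-2\pi kq$. It decreases on the \emph{falling pieces} between them. The addition formulas give
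\begin{align}
g(L-\alpha)+G&=(1-\cos L)\sin\alpha-(L-\sin L)\,q,\label{eq:rise}\\
G-g(\alpha+\delta)&=(1-\cos\delta)\sin\alpha+(\delta-\sin\delta)\,q.\label{eq:fall}
\end{align}
We also write
\[
\Lambda(L)=\frac{L-\sin L}{1-\cos L}.
\]

\subsection{Crossings of a Single Level}

The first lemma bounds each axis separately.

\begin{lemma}\label{lem:level}
Each radial level has at most $2j+2$ crossings in $I$. Each along-track level has at most $j+1$ upward crossings, and hence at most $2j+3$ crossings. For $j\ge1$, an along-track level with $j+1$ upward crossings forces $2\pi j+2\alpha>\eta_j$, and one with $2j+3$ crossings forces $h>\eta_j$. Consequently $n_x\le N_x(h)$ and $n_y\le N_y(h)$.
\end{lemma}
\begin{proof}
The radial claim follows from periodicity. For the other claims we may assume $q<1$. Let $z<z'$ be upward crossings of a level $v$ on rising pieces $k<k'$. The point $z'-2\pi(k'-k)$ lies on piece $k$, and the value of $g$ there is $v+2\pi(k'-k)q\ge v$. Hence $z'-z\ge2\pi(k'-k)$, and $I$ contains at most $j+1$ upward crossings. Upward and downward crossings alternate, which gives the bound $2j+3$.

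Suppose that $j\ge1$ and there are $j+1$ upward crossings. The first and last lie on pieces with $k'-k\ge j$, and $-G-2\pi kq<v<G-2\pi k'q$. Thus $G>\pi jq$, so either $\alpha=\pi/2$ or $\tan\alpha-\alpha>\pi j$. The increasing function $\tan\alpha-\alpha$ equals $\pi j$ at $\alpha=\eta_j/2-\pi j$. Therefore $2\pi j+2\alpha>\eta_j$. With $2j+3$ crossings, one downward crossing precedes piece $k$ and another follows piece $k'$, so $h>2\pi j+2\alpha$.
\end{proof}

Within one orbit we need a finer estimate. Let $0<q<1$. For $|v|\le G$, let $R(v)$ be the solution of $g(\theta)=v$ in $[\alpha,2\pi-\alpha)$. The function $R$ is strictly decreasing and $R(G)=\alpha$. Put
\[
\beta=R(-G),\qquad \ell(\alpha)=\alpha+\beta.
\]
Since $g$ is odd, a level $v\in(-G,G)$ has exactly three crossings in $(\alpha-2\pi,2\pi-\alpha)$. They are $-R(-v)$, a point of $(-\alpha,\alpha)$, and $R(v)$.

\begin{lemma}\label{lem:ell}
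The length $\ell(\alpha)$ is the unique solution of $\Lambda(\ell)=\tan\alpha$ in $(0,2\pi)$. It is smooth and strictly increasing, with $\ell(0^+)=0$ and $\ell(\xi_0)=\eta_0$. Moreover, $R(v)+R(-v)>\ell(\alpha)$ for $|v|<G$.
\end{lemma}
\begin{proof}
For $|v|\le G$, set $L=R(v)+R(-v)$ and $\mu=(R(v)-R(-v))/2$. Since $g(2\pi-R(-v))=v-2\pi q<v$, we have $L<2\pi$. The equation $g(R(v))+g(R(-v))=0$ reads
\[
\frac{\sin(L/2)}{L/2}\,\cos\mu=q.
\]
Thus $|\mu|<\pi/2$, and $L$ decreases strictly as $|\mu|$ increases. Because $\mu$ is odd and strictly monotone in $v$, the minimum of $L$ is attained only at $v=\pm G$, where $L=\ell(\alpha)$.

Equation~\eqref{eq:rise} gives $\Lambda(\ell)=\tan\alpha$. On $(0,2\pi)$,
\[
(1-\cos L)^2\Lambda'(L)=4\sin\tfrac L2\left(\sin\tfrac L2-\tfrac L2\cos\tfrac L2\right)>0,
\]
and $\Lambda$ runs from $0$ to $\infty$. The remaining claims follow, using $\tan\xi_0=\sqrt7/3$.
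\end{proof}

\begin{lemma}\label{lem:five}
Let $h\le2\pi$.
\begin{enumerate}
\item[(a)] If $n_y\ge5$, then $0<q<1$, $\eps<2G$, and $h>\ell(\alpha)$. After a translation, $-G<v_-<v_+<G$ and $I=(-r_0,r_1)$ with $\alpha<r_0,r_1<2\pi-\alpha$.
\item[(b)] Let $0<q<1$, $-G<v_-<v_+<G$, and $I=(-r_0,h-r_0)$ with $h-r_0>R(v_-)$. Then $n_y=5$ if $R(-v_-)<r_0\le R(-v_+)$, and $n_y=6$ if $r_0>R(-v_+)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), one level has three crossings, in the order down, up, down by Lemma~\ref{lem:level}. This excludes $q\ge1$. It also excludes $q=0$, for which downward crossings are $2\pi$ apart. Translate the upward crossing to rising piece $0$. Then $r_0,r_1>\alpha$, and $r_0+r_1\le2\pi$ gives their upper bounds. Thus $I$ meets no other rising piece. The other level has at least two crossings, so it too crosses piece $0$. Both levels therefore lie in $(-G,G)$, and Lemma~\ref{lem:ell} gives $h>\ell(\alpha)$. Part (b) follows from the list of three crossings given before Lemma~\ref{lem:ell}.
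\end{proof}

\subsection{Exact Duration Thresholds for 11 Count Pairs}

Define angles in $(0,\pi/2)$ by
\begin{equation}\label{eq:angles}
\alpha_{25}:\ 2G=c-1,\qquad \alpha_{15}:\ 2G=q/3,\qquad \alpha_{35}:\ q=3/5.
\end{equation}
They are unique because $G$ increases with $\alpha$ while $q$ and $c$ decrease. Their values are about $0.5723$, $0.7322$, and $0.9273$, so that
\[
0.57<\alpha_{25}<\xi_0<\alpha_{15}<\alpha_{35}.
\]

One more constant comes from the equation
\begin{equation}\label{eq:qcirc}
2G-c+\cos\beta=0.
\end{equation}
At $q=0.236$ we have $G\approx0.65727$ and $\beta\approx3.07347$, and the left side exceeds $0.002$. At $q=0.237$ we have $G\approx0.65594$ and $\beta\approx3.06990$, and it is below $-0.001$. Fix a root $q^\circ$ between these values, and let $\beta^\circ\approx3.0714$ be the corresponding $\beta$. We use only that $G<2/3$ and $3<\beta<\pi$ on this range. Proposition~\ref{prop:pairs} shows that $\beta^\circ$ does not depend on the choice of root.

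\begin{table}[ht]
\centering
\caption{Thresholds for regular optima with $t_f\le T$. Decimals are rounded.}
\label{tab:pairs}
\medskip
\begin{tabular}{lccc}
\toprule
Pair $(n_x,n_y)$ & Threshold $h^*$ & $h^*/2\pi$ & Necessary bound on $t_f/T$ in~\cite{ib}\\
\midrule
$(3,3),(3,4),(4,3),(4,4)$ & $\xi_0$ & 0.115 & 0.115\\
$(2,5)$ & $\ell(\alpha_{25})$ & 0.276 & 0.159\\
$(2,6)$ & $\eta_0$ & 0.352 & 0.159\\
$(4,5),(4,6)$ & $\eta_0$ & 0.352 & 0.230\\
$(1,5)$ & $\ell(\alpha_{15})$ & 0.357 & 0.159\\
$(3,5)$ & $\ell(\alpha_{35})$ & 0.458 & 0.230\\
$(1,6)$ & $2\beta^\circ$ & 0.978 & 0.159\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:pairs}
Let $0<h\le2\pi$. A pair in Table~\ref{tab:pairs} is the count pair of a regular optimum for some target if and only if $h>h^*$.
\end{proposition}
\begin{proof}
We treat the first row, then the pairs whose thresholds follow from Lemma~\ref{lem:five}. The pairs $(2,6)$ and $(1,6)$ need separate estimates.

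\step{Three or four switches on each axis.}
Necessity is Condition~I of~\cite{ib}, and we repeat the short argument. If $n_x\ge3$, both radial levels are crossed, so $c+\eps<1$ and $\alpha>\xi_0$. One of them is crossed twice, so $I$ contains a multiple of $\pi$. If $n_y\ge3$, then $I$ also contains a stationary point $2\pi k\pm\alpha$ of $g$. These points are at least $\alpha$ apart, so $h>\xi_0$.

Conversely, let $h>\xi_0$ and put $\gamma=\arccos c$. As $c$ falls from $1$ to $0$, the sum $\alpha+\gamma$ grows from $\xi_0$ to $\pi$. If $h\le\pi$, choose $c\in(0,1)$ with $\alpha+\gamma$ slightly below $h$. If $h>\pi$, choose $c=0$. For small $\eps$, set $p=\arccos(c-\eps)$ and $I=(\theta_0,\theta_1)$, where $\theta_0$ is $-p$ or $-p-\eps$ and $\theta_1=\theta_0+h$. Then
\[
\max\{\alpha,p\}<\theta_1<2\pi-\alpha,\qquad -G<g(\theta_0)\le g(\theta_1)<G-2\eps.
\]
Equality occurs only for $h=2\pi$, in which case $\theta_0<-\alpha$. The two choices of $\theta_0$ give $n_x=3$ and $n_x=4$. Independently, $v_-=g(\theta_1)$ gives $n_y=3$, and $v_-=g(\theta_1)+\eps$ gives $n_y=4$.

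\step{Necessary conditions with five or more along-track switches.}
Apply Lemma~\ref{lem:five}(a). On $I\setminus[-\alpha,\alpha]$ we have $\cos\theta<q$, so a radial level of height at least $q$ is crossed an even number of times. An odd $n_x$ therefore requires $c-\eps<q$, that is, $\eps>q/3$. Together with $\eps<2G$, this gives
\begin{equation}\label{eq:implications}
\begin{aligned}
n_x\ge1&\ \Longrightarrow\ c-1<\eps<2G&&\Longrightarrow\ \alpha>\alpha_{25},\\
n_x\ge3&\ \Longrightarrow\ c+\eps<1&&\Longrightarrow\ \alpha>\xi_0,\\
n_x=1&\ \Longrightarrow\ q/3<\eps<2G&&\Longrightarrow\ \alpha>\alpha_{15},\\
n_x=3&\ \Longrightarrow\ q/3<\eps<1-c&&\Longrightarrow\ \alpha>\alpha_{35}.
\end{aligned}
\end{equation}
Since $h>\ell(\alpha)$ and $\ell$ increases, necessity follows for all the listed pairs except $(2,6)$ and $(1,6)$.

\step{Constructions for all remaining pairs except $(1,6)$.}
Let $h>h^*$. In each case we keep $\ell(\alpha)<h$ and $\eps<2G$, and we use Lemma~\ref{lem:five}(b).

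For $(2,5)$, take $\alpha$ slightly above $\alpha_{25}$ and $\eps$ slightly above $c-1>0$. Only the lower radial level is crossed, twice near $0$. For $(4,5)$, take $\alpha$ slightly above $\xi_0$ and $\eps$ small, so that both radial levels lie in $(q,1)$. In both cases take $v_-$ slightly above $-G$ and $r_0$ slightly above $R(-v_-)$. Then $r_0+R(v_-)$ is close to $\ell(\alpha)$, and $n_y=5$.

For $(1,5)$ and $(3,5)$, take $\alpha$ slightly above $\alpha_{15}$ and $\alpha_{35}$, respectively. Take $\eps$ slightly above $q/3$. Then $p=\arccos(c-\eps)$ is slightly above $\alpha$, so $p<R(G-\eps)$ and $p+\beta<h$. Set $r_0=p$, and choose $v_->-G$ so close to $-G$ that $R(-v_-)<p$. Since $R(G-\eps)<R(-v_+)$, we obtain $n_y=5$. The lower radial level is crossed in $I=(-p,h-p)$ only at $p$. The upper level is close to $5q/3$. It exceeds $1$ in the first case and is crossed twice in the second.

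For $(2,6)$ take $\alpha=\xi_0$, so that $c=1$. For $(4,6)$ take $\alpha$ slightly above $\xi_0$. In both cases take $\eps$ small, $v_-=-G+\eps$, and $r_0$ slightly above $R(-v_+)$.

\step{Necessity for $(2,6)$.}
If $\alpha\ge\xi_0$, then $h>\ell(\alpha)\ge\eta_0$. By~\eqref{eq:implications}, the remaining range is $\alpha_{25}<\alpha<\xi_0$. There $\Delta:=\xi_0-\alpha<0.16$ and $\cot\alpha<1.6$.

Since $\beta<\eta_0<\pi$, the function $g$ is decreasing and concave on $[\alpha,\beta]$, so its inverse $R$ is concave. The numbers $v_-$ and $-v_+$ lie in $[-G,G-\eps]$ and have sum $-\eps$. All six crossings lie in $I$, and hence
\begin{equation}\label{eq:sixspan}
h>R(v_-)+R(-v_+)\ge R(-G)+R(G-\eps)=\ell(\alpha)+\delta,
\end{equation}
where $\delta=R(G-\eps)-\alpha$. From $c-1=\frac43(\cos\alpha-\cos\xi_0)$ and~\eqref{eq:fall},
\[
\tfrac43\Delta\sin\alpha\le c-1<\eps\le\tfrac12\delta^2\sin\alpha+\tfrac16\delta^3\cos\alpha.
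\]
If $\delta\le\frac72\Delta$, this gives $\frac43<\frac{49}{8}\Delta+\frac{343}{48}\Delta^2\cot\alpha<1.28$, which is false. Thus $\delta>\frac72\Delta$.

By~\eqref{eq:sixspan}, it now suffices to prove $\ell'\le\frac72$ on $(0,\xi_0]$. Huygens' inequality $2\sin\alpha+\tan\alpha>3\alpha$ gives
\[
g(2\alpha)+G=(2\sin\alpha+\tan\alpha-3\alpha)\cos\alpha>0,
\]
so $\beta>2\alpha$. Differentiating $\sin\alpha+\sin\beta=(\alpha+\beta)\cos\alpha$ and using $\ell\le\eta_0<2.22$, we find
\[
\ell'-1=\frac{d\beta}{d\alpha}=\frac{\ell\sin\alpha}{2\sin\frac\ell2\,\sin\frac{\beta-\alpha}{2}}\le\frac{\ell}{\sin(\ell/2)}<\frac{2.22}{\sin1.11}<\frac52.
\]

\step{Necessity for $(1,6)$.}
By reflection, assume $r:=r_1\le r_0$. Then $\alpha<r\le\pi$ and $h\ge2r$. The single radial crossing belongs to the lower level. That level is at most $\cos r$, since otherwise it would be crossed twice in $(-r,r)$. Thus $c-\cos r\le\eps$. Six along-track crossings require $\eps<2G$ and $g(r)<v_-<G-\eps$. Therefore both
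\[
P(q,r)=2G-c+\cos r\qquad\text{and}\qquad D(q,r)=G-g(r)-c+\cos r
\]
are positive, and so is $F=D+P/4$.

These three functions vanish at $(q^\circ,\beta^\circ)$ and are convex in $r$ on $[\pi/2,\pi]$. Since $dG/dq=-\alpha$,
\begin{equation}\label{eq:partials}
\partial_qP=-2\alpha-\tfrac43,\qquad \partial_qD=r-\alpha-\tfrac43,\qquad \partial_qF=r-\tfrac32\alpha-\tfrac53.
\end{equation}
In particular, $\partial_qF<0$ when $\alpha>1$ and $r\le\pi$. At $q^\circ$ we have $G<2/3$, so
$F(q^\circ,\pi/2)=\frac32G-1+q^\circ(\frac\pi2-\frac53)<0$. Convexity then gives
\begin{equation}\label{eq:Fsign}
F(q^\circ,\cdot)\le0\ \text{ on }[\pi/2,\beta^\circ],\qquad F(q^\circ,\cdot)>0\ \text{ on }(\beta^\circ,\pi].
\end{equation}

Suppose that $r\le\beta^\circ$. The function $D(q,\cdot)$ equals $-q/3$ at $\alpha$ and decreases on $[\alpha,\pi/2]$, because $\partial_rD=q-\sin r-\cos r$. Hence $r>\pi/2$ and $D(q,\pi/2)<0$. By convexity, $D(q,\beta^\circ)>0$. Since $\partial_qD(\cdot,\beta^\circ)>3-\frac\pi2-\frac43>0$, it follows that $q>q^\circ$. Next, $P>0$ and $\cos r<0$ give $2G>c$, or $\tan\alpha-\alpha>2/3$. Thus $\alpha>1$, and $\partial_qF<0$ on $[q^\circ,q]$. By~\eqref{eq:Fsign}, $F(q,r)<F(q^\circ,r)\le0$, a contradiction. Therefore $h\ge2r>2\beta^\circ$.

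\step{Construction for $(1,6)$.}
Let $2\beta^\circ<h\le2\pi$, and take $r$ slightly above $\beta^\circ$ with $2r<h$. Then $P(q^\circ,r)<0$. By~\eqref{eq:partials}, $P(q_r,r)=0$ for some $q_r$ slightly below $q^\circ$. At $q=q_r$,
\[
-G-g(r)=D-P=F(q_r,r)>F(q^\circ,r)>0.
\]
For $q$ slightly below $q_r$ we therefore have $\beta<r$ and $\eps:=c-\cos r<2G$. Take $v_\pm=\pm\eps/2$ and $I=(r-h,r)$. This interval contains $[-\beta,\beta]$, so $n_y=6$. The upper radial level $2c-\cos r$ exceeds $1$, and the lower level is crossed in $I$ only at $-r$.
\end{proof}

\subsection{At Most $N(h)$ Switches at Every Duration}

Beyond one orbit, the component bounds allow $8j+8$ switches as soon as $h>2\pi j$. We show that the coupling delays both this count and $8j+7$ until $h>\xi_j$.

\begin{proposition}\label{prop:upper}
For every $h>0$, a regular optimum has $m\le N(h)$.
\end{proposition}
\begin{proof}
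Lemma~\ref{lem:level} gives $m\le8j+10$. Let $j=0$. If $m\ge9$, then $n_x\ge3$ and $n_y\ge5$, so~\eqref{eq:implications} gives $h>\eta_0$. Every possible pair with $m=7$ or $m=8$ appears in Table~\ref{tab:pairs} and requires $h>\xi_0$.

Now let $j\ge1$ and $h\le\eta_j$. By Lemma~\ref{lem:level}, each of the four levels has at most $2j+2$ crossings, so $m\le8j+8$. We assume $m\ge8j+7$ and prove $h>\xi_j$. Both counts are then at least $4j+3$, and at least one equals $4j+4$. Put $s=h-2\pi j\in(0,\pi)$.

\step{Position of the radial crossings.}
Both radial levels are crossed, so $c+\eps<1$. Let $\gamma=\arccos c$ and $\gamma_\pm=\arccos(c\pm\eps)$. Then $0<\gamma_+<\gamma<\gamma_-$ and $\gamma_++\gamma_-\le\pi$, with equality exactly when $c=0$. The crossings in one period are $-\gamma_-,-\gamma_+,\gamma_+,\gamma_-$.

A run of $4j+3$ consecutive crossings spans $2\pi j+\gamma_++\gamma_-$ if it begins at $-\gamma_-$ or $-\gamma_+$ modulo $2\pi$. Otherwise it spans $2\pi j+2\pi-\gamma_+-\gamma_-$, which exceeds $h$. Hence $\gamma_++\gamma_-<s<\pi$, so $q>0$. After a translation,
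\[
I=(-r,2\pi j+\phi),\qquad r+\phi=s,\qquad r,\phi>\gamma_+.
\]
This interval lies in $(-\pi,2\pi j+\pi)$, which contains exactly $4j+4$ radial crossings. If $n_x=4j+4$, it follows that $r,\phi>\gamma_-$.

\step{Position of the along-track crossings.}
Call an along-track level \emph{full} if it has $2j+2$ crossings, that is, $j+1$ in each direction. At least one level is full, so Lemma~\ref{lem:level} gives $s<2\alpha$. The interval $I$ meets only the rising pieces $0,\dots,j$, and there are $j$ falling pieces between them. One downward crossing of a full level must therefore lie before $-\alpha$ or after $2\pi j+\alpha$. Reflecting about $\pi j$ if necessary, we have $r>\alpha$, and then $\phi<\alpha$. Every full level $v$ is now crossed downward in $(-r,-\alpha)$ and upward in $(2\pi j-\alpha,2\pi j+\phi)$. Thus
\begin{equation}\label{eq:full}
-G<v<\min\{g(-r),\,g(2\pi j+\phi)\}.
\end{equation}

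\step{The inequality $s\ge\alpha+\gamma$.}
If $n_x=4j+4$, this follows from $r>\alpha$ and $\phi>\gamma_->\gamma$. Otherwise both along-track levels are full. They differ by $\eps$, so~\eqref{eq:full} and $\phi>\gamma_+$ give
\begin{equation}\label{eq:squeeze}
\cos\phi-c<\eps<\min\{G-g(r),\,G+g(2\pi j+\phi)\}.
\end{equation}
Suppose that $s<\alpha+\gamma$. Then $0<r-\alpha<\delta:=\gamma-\phi<\pi/2$. The right side of~\eqref{eq:fall} increases on $[0,\pi/2]$, and on this range $\delta-\sin\delta\le\sin\delta\le2\sin(\delta/2)$. The first upper bound in~\eqref{eq:squeeze} therefore gives
\[
\cos\phi-\cos\gamma-(1-\cos\delta)<2q\sin\tfrac\delta2.
\]
The left side equals $4\sin\frac\delta2\cos\frac\gamma2\sin\frac\phi2$. Since $\gamma<\pi/2$, we obtain $\sqrt2\sin\frac\phi2<q$. The second upper bound in~\eqref{eq:squeeze}, with $G\le1$ and $c=4q/3$, now gives
\[
q\left(2\pi j-\tfrac43\right)<1-\cos\phi+\sin\phi
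=2\sin\tfrac\phi2\left(\sin\tfrac\phi2+\cos\tfrac\phi2\right)\le2\sqrt2\sin\tfrac\phi2<2q.
\]
This is impossible for $j\ge1$.

\step{Elimination of the costate.}
We have $\phi<s-\alpha<\alpha$. Monotonicity on rising piece $j$ and~\eqref{eq:full} give $g(h-\alpha)>g(2\pi j+\phi)>-G$. By~\eqref{eq:rise}, $\tan\alpha>\Lambda(h)$. Also $\gamma\le s-\alpha<\pi/2$, so $\cos(h-\alpha)\le c=\frac43\cos\alpha$. Because $\sin h>0$, these inequalities yield
\begin{equation}\label{eq:eliminate}
\tfrac43\ \ge\ \cos h+\tan\alpha\,\sin h\ >\ \cos h+\Lambda(h)\sin h\ =\ h\cot\tfrac h2-1.
\end{equation}
Thus $\tan(h/2)>3h/7$. The function $\tan(h/2)-3h/7$ increases on $(2\pi j,2\pi j+\pi)$, so $h>\xi_j$.
\end{proof}

\subsection{Attainability of the Three Bounds}

\begin{proposition}\label{prop:lower}
For every $h>0$, each of the equalities $m=N(h)$, $n_x=N_x(h)$, and $n_y=N_y(h)$ holds for some regular optimum that has an along-track coast arc.
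\end{proposition}
\begin{proof}
In view of the upper bounds, it suffices to produce at least the stated number of crossings. In each of the first four constructions, the crossings converge to points of a closed interval $K$ that is shorter than $h$. Any open interval $I\supset K$ of length $h$ eventually contains them. An along-track crossing always comes with a coast arc.

\step{Radial count $4j+4$.}
Take $K=[0,2\pi j]$ and $c=1-2\eps$ with $\eps\to0$. There are four radial crossings near each multiple of $2\pi$ in $K$. Choose for $v_-$ any level that $g$ crosses in $I$.

\step{Total $8j+6$.}
Take $K=[-\pi/2,2\pi j-\pi/2]$, $c=0$, and $v_-=-1+\eps$ with $\eps\to0$. Each of the $2j+1$ zeros of $\cos\theta$ in $K$ gives two radial crossings. Each of the $j+1$ minima of $g=\sin\theta$ gives four along-track crossings. Hence $n_x\ge4j+2$ and $n_y\ge4j+4$.

\step{Total $8j+8$ for $j\ge1$ and $h>\xi_j$.}
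Choose $\alpha$ with $\tan\alpha=\Lambda(\xi_j)$. Since $\Lambda(\xi_j)>2$, we have $0<c<1$ and $\gamma=\arccos c<\alpha$. The last identity in~\eqref{eq:eliminate} and the definition of $\xi_j$ give $\cos(\xi_j-\alpha)=c$. Also $\xi_j-2\pi j\in(\pi/2,\pi)$, because $\tan(\xi_j/2)>1$. Hence $\xi_j-\alpha=2\pi j+\gamma$, and $K=[-\alpha,2\pi j+\gamma]$ has length $\xi_j$.

By~\eqref{eq:rise}, $g(2\pi j+\gamma)=-G$. This point lies inside rising piece $j$, so $-G<G-2\pi jq$. Take $v_-=-G+\eps$ with $\eps\to0$. Each along-track level crosses the rising pieces $0,\dots,j$, the $j$ falling pieces between them, and the falling piece that ends at $-\alpha$. The first and last of these crossings converge to the ends of $K$. Each radial level is crossed near the $2j+2$ points $2\pi k\pm\gamma\in K$, $0\le k\le j$. Hence $n_x,n_y\ge4j+4$.

\step{Total $8j+10$ for $j\ge1$ and $h>\eta_j$.}
Put $\alpha_*=\eta_j/2-\pi j$ and $K=[-\alpha_*,2\pi j+\alpha_*]$. Since $\tan\alpha_*>\pi$, we have $0<c<1$ for $\alpha$ near $\alpha_*$. For $\alpha>\alpha_*$ the interval $(-G,G-2\pi jq)$ is nonempty, and we place both levels $v_\pm$ in it. Each then has $2j+3$ crossings. As $\alpha\downarrow\alpha_*$, this interval shrinks to a point, so $\eps\to0$ and the outermost crossings converge to the ends of $K$. The $4j+4$ radial crossings on the rising pieces $0,\dots,j$ are also present. Hence $n_x\ge4j+4$ and $n_y\ge4j+6$.

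\step{The remaining counts for $j=0$.}
Proposition~\ref{prop:pairs} supplies $(4,4)$ for $h>\xi_0$ and $(4,6)$ for $h>\eta_0$. Since $\ell(0^+)=0$, Lemma~\ref{lem:five}(b) with small $\alpha$ and $r_0=h/2$ gives $n_y=6$ for every $h\le2\pi$.
\end{proof}

\section{Singular Controls and Boundary Targets}

It remains to treat optima that are not regular. These occur when a switching function stays at a threshold or when $\lambda_0=0$. We extend the arguments of~\cite[Sec.~4]{ib} to arbitrary horizons and check that neither case exceeds the regular bounds.

\subsection{Bang/Off Representatives on Long Horizons}

\begin{lemma}\label{lem:moments}
For every measurable $w:[0,h]\to[0,1]$, there is a $\{0,1\}$-valued step function with at most $2j+4$ jumps that has the same moments as $w$ against $1,\theta,\sin\theta,\cos\theta$.
\end{lemma}
\begin{proof}
The moments of all measurable functions $[0,h]\to[0,1]$ against $1,\theta,\sin\theta,\cos\theta,\theta^2$ form a compact convex subset of $\mathbb R^5$. Among the functions that share the first four moments of $w$, let $w_*$ minimize the fifth. Its moment vector is a boundary point. A supporting hyperplane gives a nonzero combination $f$ of the five functions such that $w_*$ maximizes $\int f\tilde w\,d\theta$ over all $0\le\tilde w\le1$. The analytic function $f$ has finitely many zeros in $[0,h]$, so $w_*$ is the indicator of $\{f>0\}$.

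If $f''\equiv0$, then $f$ has at most one zero. Otherwise $f''$ is a constant plus a sinusoid and has at most $2j+2$ zeros in $(0,h)$. By Rolle's theorem, $f$ has at most $2j+4$ zeros there.
\end{proof}

\subsection{Every Reachable Target at Every Duration}

\begin{theorem}\label{thm:main}
Consider problem~\eqref{eq:problem} with any $U_x,U_y>0$, any $\mathbf x_0$, and any $t_f>0$. Let $N$, $N_x$, and $N_y$ be given by~\eqref{eq:N} and~\eqref{eq:Nxy}.
\begin{enumerate}
\item[(a)] Every reachable target has a bang/off minimum-fuel control that satisfies all three bounds
\[
m\le N(h),\qquad n_x\le N_x(h),\qquad n_y\le N_y(h).
\]
\item[(b)] For each of the three bounds, there is a nonempty open set of reachable targets for which no minimum-fuel control has a smaller count.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take an optimum and its multipliers. Lemma~\ref{lem:level} and Proposition~\ref{prop:upper} cover the regular case. In the other cases we find an optimum with $n_x,n_y\le4j+4$ and $m\le8j+6$, which suffices.

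\step{A persistent threshold with $\lambda_0=1$.}
If $\lambda_i\equiv\sigma\in\{-1,1\}$, then~\eqref{eq:pmp} gives $u_i=-\sigma U_iw$ with $0\le w\le1$. Replacing $w$ as in Lemma~\ref{lem:moments} preserves the target and the fuel, and gives $n_i\le2j+4$. By~\eqref{eq:costate}, $\lambda_x\equiv\sigma$ makes $\lambda_y$ affine with nonzero slope, and $\lambda_y\equiv\sigma$ makes $\lambda_x\equiv0$. The other axis is therefore bang/off with at most two switches, and $m\le2j+6$.

\step{A vanishing fuel multiplier.}
Let $\lambda_0=0$. Then $\boldsymbol\lambda\ne0$, so $\lambda_y\not\equiv0$ by~\eqref{eq:costate}. If also $\lambda_x\not\equiv0$, then $u_i=-U_i\operatorname{sgn}\lambda_i$ on both axes. Periodicity gives $n_x\le2j+2$, and Rolle's theorem gives $n_y\le2j+3$.

If $\lambda_x\equiv0$, then $\lambda_y$ is a nonzero constant, so $u_y$ is a constant full burn. The radial control minimizes $\int|u_x|\,dt$ among all admissible radial controls with the same moments against $1,\sin\theta,\cos\theta$. Apply the principle of Section~\ref{sec:pmp} to this smaller problem. Its switching function $f$ is a constant plus a sinusoid. If its fuel multiplier is zero, then $f\not\equiv0$ and $n_x\le2j+2$. If the multiplier is one and $f\not\equiv\pm1$, then $n_x\le4j+4$. In the remaining case, Lemma~\ref{lem:moments} gives a representative with $n_x\le2j+4$. This proves (a).

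\step{Open sets of targets.}
Let $\mathbf u^*$ be one of the regular optima from Proposition~\ref{prop:lower}, and put $\mathbf k^*=\mathbf k(\mathbf u^*)$. The map $\mathbf k$ sends the bounded along-track perturbations supported on a coast arc onto $\mathbb R^4$. Otherwise some nonzero costate would have $\lambda_y=0$ on that arc, contrary to~\eqref{eq:costate}. Hence every $\mathbf k$ near $\mathbf k^*$ is reachable with fuel at most $J(\mathbf u^*)+O(|\mathbf k-\mathbf k^*|)$.

Let $\mathbf u^{(\nu)}$ be optimal controls with $\mathbf k(\mathbf u^{(\nu)})\to\mathbf k^*$. Every weak-$*$ limit point reaches $\mathbf k^*$ with fuel at most $J(\mathbf u^*)$, so it equals $\mathbf u^*$ by Proposition~\ref{prop:unique}. A weak-$*$ limit of uniformly bounded step functions with at most $n$ jumps has at most $n$ jumps, as one sees by passing to a subsequence with convergent jump times and values. Therefore $\liminf_\nu n_i(\mathbf u^{(\nu)})\ge n_i(\mathbf u^*)$ on both axes. The counts are integers or infinite, so all optima for all targets in some neighborhood have $n_i\ge n_i(\mathbf u^*)$. This proves (b).
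\end{proof}

\begin{remark}
Add the decoupled cross-track motion $\ddot z+\omega^2z=u_z$, with a bound $|u_z|\le U_z$, $U_z>0$, and fuel $\int|u_z|\,dt$. Its switching function is a sinusoid of mean zero, so it has no singular arcs and gives at most $2\lceil h/\pi\rceil$ switches. A large amplitude and a suitable phase attain this number. The exact worst-case total for the three-axis problem is therefore $N(h)+2\lceil h/\pi\rceil$.
\end{remark}

\section{Numerical Examples}

Table~\ref{tab:steps} lists the steps of $N$ over the first four orbits. The two examples below can be checked directly from~\eqref{eq:normal}.

\begin{table}[ht]
\centering
\caption{Worst-case total counts for $j<t_f/T\le j+1$. Decimals are rounded.}
\label{tab:steps}
\medskip
\begin{tabular}{cccc}
\toprule
$j$ & First step $\xi_j/2\pi$ & Second step $\eta_j/2\pi$ & Successive values of $N$\\
\midrule
0 & 0.1150 & 0.3518 & 6, 8, 10\\
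1 & 1.4185 & 1.4303 & 14, 16, 18\\
2 & 2.4522 & 2.4590 & 22, 24, 26\\
3 & 3.4660 & 3.4709 & 30, 32, 34\\
\bottomrule
\end{tabular}
\end{table}

To see the jump after one orbit, take $\lambda_x=100\cos\theta$ and $\lambda_y=-197-200\sin\theta$ on $I=(-\pi/2-0.22,\,3\pi/2+0.22)$. The duration is about $1.07T$. The radial switches solve $\cos\theta=\pm0.01$, and the along-track switches solve $\sin\theta=-0.99$ or $\sin\theta=-0.98$. Since $\arccos0.98<0.22$, the unique optimum for the reached target has six radial and eight along-track switches.

For the pair $(1,6)$, take $q=0.2365$, $\eps=1.313$, $v_\pm=\pm0.6565$, and $I=(-3.1,\,3.072)$. The duration is about $0.982T$. Here $G\approx0.6566$, $g(-3.1)\approx0.6916$, and $g(3.072)\approx-0.6570$, so both along-track levels are crossed three times. The upper radial level exceeds $1$. The lower one is about $-0.99767$, between $\cos3.1\approx-0.99914$ and $\cos3.072\approx-0.99758$, and is crossed once.

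\section{Conclusions}

For the in-plane HCW problem with separate thrust bounds and equal fuel weights, the worst-case number of switches is the step function~\eqref{eq:N}. It does not depend on the thrust bounds, is always even, and grows by eight per orbit. A switching-time parametrization with $N(h)$ events can represent an optimum for every reachable target. One with fewer events misses the optimum on an open set. Within one orbit, Table~\ref{tab:pairs} tells exactly when each of the 11 restricted count pairs can occur in a regular optimum.

Beyond one orbit we have determined the maxima of $n_x$, $n_y$, and their sum, but not the full list of attainable pairs. Unequal fuel weights and eccentric reference orbits are also outside the present results.

\end{document}
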